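# THE BEST CONVERGENCE EXPONENT OF THE CONTINUOUS GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the problem

$$x^*\in\operatorname{Argmin}\{f(x):x\in Q\},\tag{1.1}$$

in which $Q\subseteq\mathbb R^n$ is nonempty, closed, and convex. The function $f$ is strongly convex on $\mathbb R^n$ with constant $\ell$, and its gradient is Lipschitz with constant $L$, where $0<\ell<L$. We denote this class of functions by $\mathcal F(\ell,L)$.

Antipin [1] proved that, for suitable step lengths, the trajectories of the continuous gradient projection method satisfy $|x(t)-x^*|\le Ce^{-st}$. Optimizing his estimate over the step length gives $s=4L\ell/(L+\ell)^2$. We determine how far this exponent can be raised. The supremum, over all constant step lengths, of the exponents valid for all problems (1.1) in all dimensions is

$$\bar s=\frac12+\frac{\sqrt{L\ell}}{L+\ell}.\tag{1.2}$$

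Examples on the positive orthant show that no finite step attains this value. It is approached as the step grows, and it is the exact worst-case exponent of the limiting process, the continuous conditional gradient method on bounded sets. We also show that, if $L/\ell$ is unrestricted, no rule for varying the step guarantees an exponent above $1/2$, even in the plane.

## 2. CONVERGENCE EXPONENT FOR AN ARBITRARY STEP LENGTH

Let $\pi_Q$ denote the projection onto $Q$. The method with step length $\alpha>0$ is the system

$$\dot x+x=\pi_Q(x-\alpha\nabla f(x)),\qquad x(0)=x^0\in\mathbb R^n.\tag{2.1}$$

Put $\varepsilon=1/\alpha$. Then (2.1) is equivalent to

$$\dot x+x\in Q,\qquad \langle\nabla f(x)+\varepsilon\dot x,\ z-\dot x-x\rangle\ge0\quad\text{for all }z\in Q.\tag{2.2}$$

If $Q$ is bounded, we also admit $\alpha=\infty$, that is, $\varepsilon=0$. In this case $\dot x+x$ minimizes $\langle\nabla f(x),\cdot\rangle$ on $Q$, and we obtain the continuous conditional gradient method (cf. [2]). Its trajectories need not be unique. Any locally Lipschitz function satisfying (2.2) almost everywhere is called a trajectory.

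Let $s^*(\alpha)$ be the supremum of the numbers $s$ such that $|x(t)-x^*|=O(e^{-st})$ for every $n$, every admissible $Q$, every $f\in\mathcal F(\ell,L)$, and every trajectory. The implied constant may depend on all these data.

Theorem 3 of [1] gives a positive exponent for $\alpha<4/L$, with the largest value at $\alpha=4/(L+\ell)$. Bolte [3] studied the method in Hilbert spaces, and May [4] treated variable steps and obtained exponential decay under quadratic growth. Boţ and Csetnek [5] proved exponential estimates for strongly monotone inclusions. Hassan-Moghaddam and Jovanović [6] obtained the exponent $1-\max\{|1-\alpha\ell|,|1-\alpha L|\}$ for $\alpha<2/L$. Gokhale, Davydov, and Bullo [7, Theorem 9] estimated the decay of the objective without a restriction involving $L$. For $x^0\in Q$ and $\alpha\le1/\ell$, their result gives the exponent $\alpha\ell/2$ for the distance, and hence reaches $1/2$.

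In the opposite direction, the function $\ell x^2/2$ on the half-line $x\ge0$ shows that

$$s^*(\alpha)\le\min\{\alpha\ell,1\}.\tag{2.3}$$

We know of no smaller upper bound in the literature. Exact rates are known for the iterative method [8], but it requires $\alpha<2/L$, and here the long steps are decisive.

We shall use the optimality condition

$$\langle\nabla f(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in Q\tag{2.4}$$

and the following inequality, valid for $f\in\mathcal F(\ell,L)$ and all $x,x'$ (see [1, (2.27)] and [9, Theorem 2.1.12]):

$$|\nabla f(x)-\nabla f(x')|^2+L\ell|x-x'|^2\le(L+\ell)\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.\tag{2.5}$$

In [1] this inequality is applied to the pair $x(t),x^*$. We also apply it to neighboring points of the trajectory. Our Lyapunov function is a corrected form of Fukushima's regularized gap function [10]. The correction was found by the multiplier method of Zames and Falb [11], but the proof is direct.

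**Theorem 1.** *Let $f\in\mathcal F(\ell,L)$ and $0<\alpha\le\infty$, with $Q$ bounded if $\alpha=\infty$. Put $\alpha_1=\frac1{2\ell}+\frac1{L+\ell}$ and*

$$s(\alpha)=\begin{cases}\alpha\ell,&\alpha\le\alpha_1,\\[1mm] \dfrac12+\dfrac12\sqrt{1-\dfrac{(L-\ell)^2}{(L+\ell)(L+\ell-2/\alpha)}},&\alpha\ge\alpha_1.\end{cases}\tag{2.6}$$

*Then every trajectory satisfies $|x(t)-x^*|\le Ce^{-s(\alpha)t}$. For finite $\alpha$, one can take $C=C_0|x^0-x^*|$, where $C_0$ depends only on $\alpha$, $\ell$, and $L$.*

**Proof.** Move the origin to $x^*$, and write $M=L+\ell$ and $u=\nabla f(x)-\nabla f(0)$.

First let $\alpha\ge\alpha_1$. Then $\alpha>1/(2\ell)+1/(2L)$, which means that $\varepsilon<2L\ell/M$. Hence $M(M-2\varepsilon)>(L-\ell)^2$. The second line of (2.6) therefore defines the root $s\in(1/2,1)$ of

$$4s(1-s)M(M-2\varepsilon)=(L-\ell)^2.\tag{2.7}$$

For $\alpha=\alpha_1$ we have $M-2\varepsilon=M(L-\ell)/(L+3\ell)$, and the root is $1/2+\ell/M=\alpha_1\ell$. Thus the two lines of (2.6) agree.

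Introduce the functions

$$G(x)=\max_{z\in Q}\Big\{\langle\nabla f(x),x-z\rangle-\frac\varepsilon2|x-z|^2\Big\},\qquad V(x)=G(x)-\langle\nabla f(0),x\rangle-\frac{|u|^2}M.\tag{2.8}$$

Taking $z=0$ and using (2.5), we find

$$V\ge\langle u,x\rangle-\frac\varepsilon2|x|^2-\frac{|u|^2}M\ge\Big(\frac{L\ell}M-\frac\varepsilon2\Big)|x|^2,\tag{2.9}$$

and the last coefficient is positive. By (2.2), along a trajectory the maximum in (2.8) is attained at $z=x+\dot x$. Together with (2.4), this gives

$$V\le-\langle u,\dot x\rangle-\frac\varepsilon2|\dot x|^2-\frac{|u|^2}M.\tag{2.10}$$

The maximizers in (2.8) stay bounded when $x$ does, so $G$ is locally Lipschitz. Thus $x$, $u$, and $G$ are locally Lipschitz functions of time. Fix a time $t$ at which all three are differentiable and (2.2) holds. With $z=x(t)+\dot x(t)$ held fixed, the expression in braces is a minorant of $G$ that touches it at time $t$. Their derivatives at $t$ therefore coincide, and

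$$\dot V=-\langle\dot u,\dot x\rangle+\langle u,\dot x\rangle+\varepsilon|\dot x|^2-\frac2M\langle u,\dot u\rangle.\tag{2.11}$$

Applying (2.5) to $x(t+h)$ and $x(t)$, dividing by $h^2$, and letting $h\to0$, we also get

$$|\dot u|^2-M\langle\dot u,\dot x\rangle\le-L\ell|\dot x|^2.\tag{2.12}$$

Put $k=(s-1/2)M$. By (2.10) and (2.11),

$$\dot V+2sV\le-\langle\dot u,\dot x\rangle+\varepsilon(1-s)|\dot x|^2-\frac2M\langle u,\dot u+k\dot x\rangle-\frac{2s}M|u|^2.$$

The sum of the last two terms is at most $|\dot u+k\dot x|^2/(2sM)$. Since $2k-2sM=-M$, we obtain from (2.12) and (2.7)

$$\begin{aligned}2sM(\dot V+2sV)&\le|\dot u|^2-M\langle\dot u,\dot x\rangle+\big(k^2+2\varepsilon Ms(1-s)\big)|\dot x|^2\\&\le\Big(\frac{(L-\ell)^2}4-s(1-s)M(M-2\varepsilon)\Big)|\dot x|^2=0.\end{aligned}$$

Hence $V(x(t))\le V(x^0)e^{-2st}$, and (2.9) yields the required estimate. For finite $\alpha$, (2.10) gives $V\le\alpha|u|^2/2\le\alpha L^2|x|^2/2$, which proves the assertion about $C$.

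If $1/(2\ell)<\alpha<\alpha_1$, choose $L'>L$ such that $\alpha=1/(2\ell)+1/(L'+\ell)$. Since $f\in\mathcal F(\ell,L')$, the preceding case gives the exponent $\alpha\ell$.

Finally, let $s=\alpha\ell\le1/2$. Adding (2.2) with $z=0$ to (2.4) with $z=x+\dot x$, as in [1], we have

$$\langle\dot x+\alpha u,\dot x+x\rangle\le0.\tag{2.13}$$

Put $B=f(x)-f(0)-\langle\nabla f(0),x\rangle$ and $W=\alpha B+(1/2-s)|x|^2$. Then $\ell|x|^2/2\le B\le L|x|^2/2$ and $\langle u,x\rangle\ge B+\ell|x|^2/2$. From (2.13),

$$\dot W\le-|\dot x|^2-2s\langle x,\dot x\rangle-\alpha\langle u,x\rangle\le(s^2-s/2)|x|^2-\alpha B.$$

Consequently, $\dot W+2sW\le(1-2s)(s|x|^2/2-\alpha B)\le0$. Since $(1-s)|x|^2\le2W\le(1+\alpha L)|x|^2$, the proof is complete.

For finite $\alpha$, Theorem 1 remains true if $\pi_Q$ is replaced by the proximal map of $\alpha\Phi$, where $\Phi$ is a proper closed convex function and $x^*$ minimizes $f+\Phi$. One subtracts $\Phi(z)-\Phi(x^*)$ inside the braces in (2.8) and adds it to the left side of (2.4). Relations (2.9)–(2.13) are unchanged.

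Quadratic functions cannot show that Theorem 1 is sharp for long steps. Indeed, let $u=Hx$ and $s<\min\{\alpha\ell,1\}$, and put $e=\dot x+sx$. Then (2.13) reads $\langle e+(\alpha H-sI)x,\ e+(1-s)x\rangle\le0$. It follows that $\langle e,Sx\rangle\le0$ for the positive definite matrix $S=\alpha H+(1-2s)I$, so $e^{2st}\langle Sx,x\rangle$ does not increase. Thus the worst-case exponent for quadratic functions is the right side of (2.3).

## 3. SLOW TRAJECTORIES ON THE POSITIVE ORTHANT

We now prescribe a trajectory together with the gradients along it, and then find a function with these gradients. This order of construction is familiar from the interpolation theory of Taylor, Hendrickx, and Glineur [12] and from the heavy-ball cycles of Goujaud, Taylor, and Dieuleveut [13]. The following sufficient condition is obtained from Rockafellar's construction of a convex potential [14, §24] and the change of variables used in [12].

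**Lemma.** *Let $x,u:[0,\infty)\to\mathbb R^n$ be bounded and locally Lipschitz, and suppose that*

$$\langle\dot u(t)-\ell\dot x(t),\ L\dot x(t')-\dot u(t')\rangle\ge0\tag{3.1}$$

*for almost all pairs $(t,t')$. Then there is $f\in\mathcal F(\ell,L)$ with $\nabla f(x(t))=u(t)$ for all $t\ge0$.*

**Proof.** Put $p=u-\ell x$, $q=(Lx-u)/(L-\ell)$, and $v(t)=\int_0^t\langle p,\dot q\rangle\,d\tau$. For either order of $t$ and $t'$,

$$v(t')-v(t)-\langle p(t),q(t')-q(t)\rangle=\int_t^{t'}\!\!\int_t^{\tau}\langle\dot p(\tau'),\dot q(\tau)\rangle\,d\tau'\,d\tau\ge0.$$

Hence the convex function $h(z)=\sup_t\{v(t)+\langle p(t),z-q(t)\rangle\}$ satisfies $h(q(t))=v(t)$ and $p(t)\in\partial h(q(t))$. It is finite everywhere because $p$ is bounded. Set

$$f(x)=\frac\ell2|x|^2+\min_z\Big\{h(z)+\frac{L-\ell}2|x-z|^2\Big\}.$$

The second term is a Moreau envelope, so it is convex and has an $(L-\ell)$-Lipschitz gradient. Thus $f\in\mathcal F(\ell,L)$. Since $(L-\ell)(x(t)-q(t))=p(t)$, the minimum at $x(t)$ is attained at $q(t)$. Therefore $\nabla f(x(t))=\ell x(t)+p(t)=u(t)$, as required.

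Let us write

$$g=\sqrt{L\ell},\qquad r=\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}=\frac{g-\ell}{g+\ell}=\frac{L-g}{L+g}.$$

Then $\bar s=1/(1+r^2)=s(\infty)$.

In the example below, all coordinates perform the same motion with different delays. Each coordinate spends part of its cycle decaying like $e^{-t}$, while the projection is active. It spends the rest moving freely along the antigradient.

**Theorem 2.** *Let $1/2<\rho<1$ and $\sigma=1-\rho$. Assume that one of the following conditions holds:*

*(i) $1/g<\alpha<\infty$ and $\alpha g(\sigma-r^2\rho)<(r\rho-\sigma)^2$;*

*(ii) $\alpha=\infty$ and $\sigma<r^2\rho$.*

*Then there exist a dimension $n$, a function $f\in\mathcal F(\ell,L)$ on $\mathbb R^n$ with minimum at $x^*=0$, a number $T>0$, and a trajectory in $Q$ such that*

$$x(t+T)=e^{-\rho T}x(t)\ne0\quad\text{for all }t\ge0.\tag{3.2}$$

*Here $Q$ is the positive orthant in case (i) and a cube in case (ii).*

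**Proof.** We first construct the motion of one coordinate on the whole time axis. Let $D$ be differentiation in the sense of distributions and $\delta$ the unit mass at zero. For $c>0$, put $E_c^+(t)=e^{-ct}\mathbf 1_{t>0}$ and $E_c^-(t)=E_c^+(-t)$. Then $(c\pm D)E_c^\pm=\delta$.

In case (i), set $\gamma=\alpha g-\rho>\sigma$ and $J=\gamma E_\gamma^-$. In case (ii), set $\gamma=\infty$ and $J=\delta$. In both cases $g-\varepsilon\rho>0$ and $(g-\varepsilon\rho-\varepsilon D)J=(g-\varepsilon\rho)\delta$. Define

$$\eta=E_\rho^-*J,\qquad \nu=(g-\varepsilon\rho)\,E_\rho^+*E_\sigma^+.\tag{3.3}$$

These functions are nonnegative, $\eta$ vanishes for $t>0$, and $\nu$ vanishes for $t\le0$. With this pair we associate

$$\begin{gathered}\varphi=E_\sigma^+*\eta,\qquad\psi=\nu+\varepsilon(\varphi-\eta),\\ a=(\rho-D)(\psi-\ell\varphi),\qquad b=(\rho-D)(L\varphi-\psi).\end{gathered}\tag{3.4}$$

The functions $\nu$ and $\varepsilon\eta$ are continuous. Hence $\varphi$ and $\psi$ are Lipschitz, and $a$ and $b$ are piecewise smooth. All of them decay exponentially at both ends of the axis.

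We claim that, for some $c>0$,

$$K(\tau):=\int_{\mathbb R}a(t)b(t+\tau)\,dt\ge ce^{-\sigma|\tau|}\quad\text{for all }\tau.\tag{3.5}$$

Put $\xi=E_\rho^+*E_\sigma^+*E_\rho^-*J$. Then

$$\varphi=(\rho+D)\xi,\qquad\varphi-\eta=(\rho-D)\varphi,\qquad\nu=(g-\varepsilon\rho-\varepsilon D)(\rho-D)\xi.$$

It follows that $\psi=g\zeta$, where $\zeta=(\rho-D)\xi=E_\rho^+*E_\sigma^+*J$. Therefore,

$$a=(g+\ell)(r\rho-D)\zeta,\qquad b=(L+g)(r\rho+D)\zeta.$$

Since $E_c^+*E_c^-=e^{-c|t|}/(2c)$ and $\rho+\sigma=1$, the autocorrelation of $\zeta$ equals $j*k_0$, where

$$k_0(t)=\frac1{2(\rho-\sigma)}\Big(\frac{e^{-\sigma|t|}}\sigma-\frac{e^{-\rho|t|}}\rho\Big).$$

Here $j(t)=\frac\gamma2e^{-\gamma|t|}$ in case (i), and $j=\delta$ in case (ii). Thus $K=(g+\ell)(L+g)\,j*K_0$ with $K_0=(r\rho+D)^2k_0$. The function $k_0$ is twice continuously differentiable, and differentiation gives

$$\begin{gathered}2\sigma K_0(t)=(r\rho-\sigma\operatorname{sgn}t)^2P(t)-(\sigma-r^2\rho)e^{-\rho|t|},\\ P(t)=\frac{e^{-\sigma|t|}-e^{-\rho|t|}}{\rho-\sigma}\ge|t|e^{-\rho|t|}.\end{gathered}\tag{3.6}$$

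In case (ii) we have $r\rho>r^2\rho>\sigma$, and (3.5) follows at once.

In case (i), fix $\tau$ and let $w(t)=j(\tau-t)e^{-\rho|t|}$. Then $|w'|\le(\gamma+\rho)w=\alpha gw$ almost everywhere. Integration by parts yields

$$\int w\,dt=-\int tw'\,dt\le\alpha g\int|t|w\,dt\le\alpha g\,(j*P)(\tau).$$

Consequently,

$$2\sigma\,j*K_0\ge\big[(r\rho-\sigma)^2-\alpha g\max\{\sigma-r^2\rho,0\}\big]\,j*P.$$

The bracket is positive: if $\sigma>r^2\rho$, this is condition (i), and otherwise $r\rho>\sigma$. The function $j*P$ is positive and continuous. For $|\tau|\ge2$, restricting the convolution to $|t-\tau|\le1$ bounds it below by a positive multiple of $e^{-\sigma|\tau|}$. This proves (3.5).

Next we make the motion periodic. For large $T$, write $F^\#(t)=\sum_{m\in\mathbb Z}F(t+mT)$. By (3.5),

$$\int_0^Ta^\#(t)b^\#(t+\tau)\,dt=\sum_{m\in\mathbb Z}K(\tau+mT)\ge ce^{-\sigma T/2}.\tag{3.7}$$

The supports of $\eta^\#$ and $\nu^\#$ overlap, so we must cut off the tails. Choose $\beta$ with $\sigma<\beta<\min\{\rho,\gamma\}$, and set

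$$T_+=\frac{\beta T}{\beta+\sigma},\qquad T_-=\frac{\sigma T}{\beta+\sigma},\qquad\Delta=e^{-\sigma T_+}=e^{-\beta T_-}.$$

Since $\beta>\sigma$, we have $T\Delta=o(e^{-\sigma T/2})$. Take a smooth function $\chi$ with values in $[0,1]$, supported in $(-T_-,T_+)$, equal to $1$ on $[-T_-+1,T_+-1]$, and satisfying $|\chi'|\le2$. Put $\eta_T=(\chi\eta)^\#$ and $\nu_T=(\chi\nu)^\#$. Because $T_-+T_+=T$,

$$\eta_T\ge0,\qquad\nu_T\ge0,\qquad\eta_T\nu_T=0.\tag{3.8}$$

Define $\varphi_T,\psi_T,a_T,b_T$ from $\eta_T,\nu_T$ by formulas (3.4). These functions are $T$-periodic and piecewise smooth. Moreover, $\varphi_T$ and $\psi_T$ are Lipschitz, and $\varphi_T>0$.

The function $\eta$ and its derivative are $O(e^{-\beta|t|})$ as $t\to-\infty$. The function $\nu$ and its derivative are $O(e^{-\sigma t})$ as $t\to\infty$. Hence $\eta^\#-\eta_T=((1-\chi)\eta)^\#$ and $\nu^\#-\nu_T=((1-\chi)\nu)^\#$ are uniformly $O(\Delta)$, together with their first derivatives.

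The linear operations (3.4) commute with periodization, so $a^\#-a_T$ and $b^\#-b_T$ are also uniformly $O(\Delta)$. The functions $a^\#$ and $b^\#$ are bounded independently of large $T$. Thus (3.7) gives

$$\int_0^Ta_T(t)b_T(t+\tau)\,dt\ge ce^{-\sigma T/2}-O(T\Delta)\ge\frac c2e^{-\sigma T/2}\tag{3.9}$$

for all $\tau$, provided that $T$ is large enough. Fix such a $T$.

Finally, for $i=1,\dots,n$, define

$$x_i(t)=e^{-\rho t}\varphi_T(t+iT/n),\qquad u_i(t)=e^{-\rho t}\psi_T(t+iT/n).$$

The left side of (3.1) equals

$$e^{-\rho(t+t')}\sum_{i=1}^na_T(t+iT/n)\,b_T(t'+iT/n).$$

The sum, multiplied by $T/n$, is a Riemann sum for the integral (3.9) with $\tau=t'-t$. Since $a_T$ and $b_T$ have bounded variation on a period, its error is $O(1/n)$ uniformly in $t$ and $t'$. Therefore (3.1) holds for large $n$.

The lemma supplies $f\in\mathcal F(\ell,L)$ with $\nabla f(x(t))=u(t)$. Letting $t\to\infty$, we find $\nabla f(0)=0$. From (3.4),

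$$\dot x_i+x_i=e^{-\rho t}\eta_T(t+iT/n),\qquad u_i+\varepsilon\dot x_i=e^{-\rho t}\nu_T(t+iT/n).$$

By (3.8), the vectors $\dot x+x$ and $\nabla f(x)+\varepsilon\dot x$ are nonnegative and orthogonal. This is exactly (2.2) for $Q=\mathbb R^n_+$. In case (ii), we replace the orthant by a cube $[0,d]^n$ containing all the points $x(t)$ and $x(t)+\dot x(t)$. Relation (3.2) holds because $\varphi_T$ is positive and periodic. This completes the proof.

The two theorems together give the main result.

**Theorem 3.** *For all $0<\ell<L$, the following statements hold:*

*(a) $s^*(\alpha)=\alpha\ell$ for $0<\alpha\le\alpha_1$;*

*(b) $s(\alpha)\le s^*(\alpha)<\bar s$ for every finite $\alpha$;*

*(c) there are $c_1,c_2>0$, depending only on $\ell$ and $L$, such that $c_1/\alpha\le\bar s-s^*(\alpha)\le c_2/\alpha$ for all sufficiently large finite $\alpha$;*

*(d) $\displaystyle\sup_{0<\alpha<\infty}s^*(\alpha)=s^*(\infty)=\frac12+\frac{\sqrt{L\ell}}{L+\ell}$.*

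**Proof.** Theorem 1 gives $s^*(\alpha)\ge s(\alpha)$. Together with (2.3), this proves (a).

If $\alpha\le1/g$, then (2.3) gives

$$s^*(\alpha)\le\sqrt{\ell/L}<\frac12+\frac12\sqrt{\ell/L}<\bar s.$$

If $1/g<\alpha<\infty$, the inequality in condition (i) of Theorem 2 can be written as

$$\alpha g(1+r^2)(\bar s-\rho)<\big((1+r)\rho-1\big)^2.\tag{3.10}$$

At $\rho=\bar s$, the left side vanishes and the right side equals $r^2(1-r)^2/(1+r^2)^2>0$. Hence (3.10) holds for some $\rho\in(1/2,\bar s)$, and (3.2) shows that $s^*(\alpha)\le\rho$. This proves (b).

For large $\alpha$, we may take $\rho=\bar s-c_1/\alpha$ in (3.10), with any positive $c_1<r^2(1-r)^2/(g(1+r^2)^3)$. On the other hand, (2.6) gives $s(\alpha)=\bar s-O(1/\alpha)$. This proves (c), and (b) and (c) identify the supremum in (d).

Lastly, condition (ii) of Theorem 2 holds for every $\rho\in(\bar s,1)$. Thus $s^*(\infty)\le\bar s=s(\infty)$, which finishes the proof.

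The functions in Theorem 2 are only asserted to have Lipschitz gradients. However, convolution with a smooth probability density preserves $\mathcal F(\ell,L)$. As its support shrinks, the gradients converge uniformly. For finite $\alpha$, the minimizers then converge, and so do the trajectories on bounded time intervals. Consequently, even for infinitely differentiable functions, there is no estimate $|x(t)-x^*|\le C_0(\alpha,\ell,L,n)|x^0-x^*|e^{-st}$ valid in all dimensions with $s\ge\bar s$.

## 4. VARIABLE STEP LENGTH IN THE PLANE

The example of Section 3 depends on $\alpha$, and its dimension may be large. Both features can be removed if we ask only for the value $1/2$, which is the limit of $\bar s$ as $L/\ell\to\infty$.

Let $Q=\mathbb R^2_+$, and let the step length be any locally bounded measurable function $\alpha(t)\ge0$. The method becomes

$$\dot x_i=-\min\{x_i,\ \alpha(t)\,\partial_if(x)\},\qquad i=1,2.\tag{4.1}$$

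No coordinate can decay faster than $e^{-t}$. We construct a valley along which the two coordinates have to decrease by turns.

**Theorem 4.** *For every $\rho>1/2$, there is a strongly convex function $f$ on $\mathbb R^2$, with Lipschitz gradient and minimum at zero, that has the following property. For every locally bounded measurable $\alpha(t)\ge0$ and every $x^0$ with positive coordinates, the trajectory of (4.1) satisfies $|x(t)|\ge ce^{-\rho t}$ for some $c>0$ and all $t\ge0$.*

**Proof.** Choose $\lambda\ge6$ so large that $\ln\lambda\le\rho\tau$, where $\tau=\ln(\lambda^2/32)$. Let $\theta_1(z)=0$ for $z\le0$. For $z>0$, define $\theta_1$ through its continuous derivative: for each integer $k$, let $\theta_1'=\lambda^{2k}$ on $[\lambda^{2k},\lambda^{2k+2}/2]$, and let $\theta_1'$ be affine on $[\lambda^{2k+2}/2,\lambda^{2k+2}]$. Put $\theta_2(z)=\lambda^2\theta_1(z/\lambda)$. For $z\ge0$,

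$$z/\lambda^2\le\theta_i'(z)\le z,\qquad0\le\theta_i''\le2\ \text{ a.e.},\qquad(\theta_i')^2\le4\theta_i.\tag{4.2}$$

The inverse functions $X_i=\theta_i^{-1}$ on $[0,\infty)$ are concave and vanish at zero. We have $X_1(1)\le2$ and $X_1(\lambda^2)\ge\lambda^2/2$. Also, $X_1(\lambda^4v)=\lambda^2X_1(v)$ and $X_2(v)=\lambda X_1(v/\lambda^2)$. Hence, for every integer $k$, there is an index $i$ such that

$$X_i(\lambda^{-2k})\ge\frac{\lambda^2}4X_i(\lambda^{-2k-2}).\tag{4.3}$$

Take an even convex $C^2$ function $\omega$ with $\omega(v)=(1+|v|)/2$ for $|v|\ge1/3$. For $F_1,F_2\ge0$, set

$$N(F_1,F_2)=(F_1+F_2)\,\omega\Big(\frac{F_1-F_2}{F_1+F_2}\Big),\qquad N(0,0)=0.$$

This function is convex, and it equals $\max\{F_1,F_2\}$ when one argument is at least twice the other. These two properties imply that it is nondecreasing in each argument. With $\mu=1/(4\lambda)$, put

$$z_1=x_1-\mu x_2,\qquad z_2=x_2-\mu x_1,\qquad F_i=\theta_i(z_i),$$

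$$f(x)=N(F_1,F_2)+\frac{|x|^2}{24\lambda^4}.$$

The function $f$ is strongly convex and has its minimum at zero. By homogeneity, $\nabla N$ is bounded and $|\nabla^2N|\le C/(F_1+F_2)$. By (4.2), the first term of $f$ therefore has a locally Lipschitz gradient, with a uniform constant, on the open set where $F_1+F_2>0$. This gradient is $O(\sqrt{F_1+F_2})$ and vanishes on the complement. Thus $\nabla f$ is Lipschitz on $\mathbb R^2$.

Let $x\in Q\setminus\{0\}$ and $F_2\le2F_1$. Since $z_1+z_2>0$, we have $z_1>0$, and (4.2) gives $z_2\le2\lambda z_1$. From $x_1=(z_1+\mu z_2)/(1-\mu^2)$ and $x_2=z_2+\mu x_1$, we obtain

$$z_1\le x_1\le2z_1,\qquad x_2\le3\lambda z_1.\tag{4.4}$$

If $F_1>2F_2$, then $N=F_1$ near $x$. In that case

$$\partial_1f>0,\qquad\partial_2f=-\mu\theta_1'(z_1)+\frac{x_2}{12\lambda^4}\le-\frac{z_1}{4\lambda^3}+\frac{z_1}{4\lambda^3}=0.$$

In this region $\dot x_1\le0\le\dot x_2$, whatever the step length, and so $F_1-2F_2$ does not increase. The same statements hold with the indices interchanged.

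Since $\dot x_i\ge-x_i$, both coordinates remain positive. If the trajectory stays forever in one of the regions $F_1>2F_2$ and $F_2>2F_1$, then one coordinate never decreases, and the assertion holds. Otherwise, at some time $t_*$ the trajectory lies in the set $F_1/2\le F_2\le2F_1$, which it cannot leave. On this set, (4.4), its counterpart with the indices interchanged, and the concavity of $X_i$ give

$$\tfrac12X_i(F_1)\le x_i\le4X_i(F_1),\qquad i=1,2.\tag{4.5}$$

For large $k$, let $t_k$ be the first time after $t_*$ at which $F_1=\lambda^{-2k}$. If one of these levels is never reached, the trajectory stays away from zero, and we are done. Otherwise, (4.3) and (4.5) show that some coordinate decreases by a factor of at least $\lambda^2/32$ between $t_k$ and $t_{k+1}$. Hence $t_{k+1}-t_k\ge\tau$, and $F_1(t)\ge c'\lambda^{-2t/\tau}$ for some $c'>0$ and all $t\ge t_*$. Since $|x|\ge z_1\ge\sqrt{2F_1}$ and $\ln\lambda\le\rho\tau$, the theorem follows.

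The function in Theorem 4 does not depend on $\alpha(\cdot)$, so the result also covers steps chosen by feedback with full knowledge of $f$. Multiplying $f$ by a constant only rescales $\alpha(\cdot)$, so $\ell$ can be prescribed. By Theorem 1, the constant step $\alpha=1/(2\ell)$ gives the exponent $1/2$ for every $L$. This step therefore has the best exponent that can be guaranteed independently of $L$.

For given $\ell$ and $L$, the exponent $s_0=4L\ell/(L+\ell)^2$ of [1] can be raised by constant steps arbitrarily close to $(1+\sqrt{s_0})/2$, and no further. We have not found the exact value of $s^*(\alpha)$ for $\alpha_1<\alpha<\infty$, where Theorem 3 gives two-sided bounds. Nor have we decided whether variable steps can exceed $\bar s$ at a fixed ratio $L/\ell$.

## LITERATURE CITED

1. A.S. Antipin, Differential Equations, **30**, No. 9, 1365–1375 (1994).
2. M. Jaćimović and A. Geary, Yugosl. J. Oper. Res., **9**, No. 2, 169–182 (1999).
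3. J. Bolte, J. Optim. Theory Appl., **119**, No. 2, 235–259 (2003).
4. R. May, On the Convergence of the Continuous Gradient Projection Method, arXiv:1808.07705 (2018).
5. R.I. Boţ and E.R. Csetnek, Convergence Rates for Forward-Backward Dynamical Systems Associated with Strongly Monotone Inclusions, arXiv:1504.01863 (2015).
6. S. Hassan-Moghaddam and M.R. Jovanović, Automatica, **123**, 109311 (2021).
7. A. Gokhale, A. Davydov, and F. Bullo, Proximal Gradient Dynamics: Monotonicity, Exponential Convergence, and Applications, arXiv:2409.10664 (2024).
8. A.B. Taylor, J.M. Hendrickx, and F. Glineur, J. Optim. Theory Appl., **178**, 455–476 (2018).
9. Yu. Nesterov, Introductory Lectures on Convex Optimization, Boston (2004).
10. M. Fukushima, Math. Programming, **53**, 99–110 (1992).
11. G. Zames and P.L. Falb, SIAM J. Control, **6**, No. 1, 89–108 (1968).
12. A.B. Taylor, J.M. Hendrickx, and F. Glineur, Math. Programming, **161**, 307–345 (2017).
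13. B. Goujaud, A. Taylor, and A. Dieuleveut, Provable Non-Accelerations of the Heavy-Ball Method, arXiv:2307.11291 (2023).
14. R.T. Rockafellar, Convex Analysis, Princeton (1970).
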